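\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\wtd{\widetilde}
\def\what{\widehat}
\def\T{{\rm T}}
\def\HH{{\rm H}}
\def\BT{{\rm bt}}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cZ{\mathcal{Z}}
\def\bb{\boldsymbol{b}}
\def\be{\boldsymbol{e}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
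\def\bz{\boldsymbol{z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{Stability Margin and Conditioning of Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The balanced truncation of a stable and minimal continuous linear time-invariant system is stable
whenever the Hankel singular values have a gap at the cut, $q=\sigma_{r+1}/\sigma_r<1$. This classical
theorem does not say by what margin, and so it does not say how accurately the Gramians must be computed
for stability to survive. We answer both questions in the worst case. Let $\kappa$ be the norm of the
balanced state matrix divided by its distance to instability, and let
$$
\mu(q)=\frac 4{\pi^2}\int_0^q\frac{K(k)}{1-k}\,dk,
$$
where $K$ is the complete elliptic integral of the first kind. For fixed $q$, and up to constants and
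powers of $\log\kappa$, we prove the following. Truncation reduces the distance to instability by at most
the factor $\kappa^{\mu}$. Approximate Gramians whose error $\epsilon$, measured in balanced coordinates,
is below $\sigma_r\kappa^{-\mu-1/2}$ give a stable reduced model, which is within
$\kappa^{\mu+1/2}\epsilon$ of the exact truncation in the $\cH_\infty$-norm. The bounds are explicit and do
not involve the numbers of states, inputs or outputs. For every $q$, all three exponents are attained by real
single-input single-output systems. Since $\mu(q)\sim\pi^{-2}\log^2(1-q)$ as $q\to1$, the loss is bounded by a
quasi-polynomial in $\kappa$ and $1/(1-q)$, and by no polynomial.

\bigskip\noindent
{\bf Keywords:} model reduction, balanced truncation, approximate Gramian, distance to instability,
condition number, Hankel singular value, Green potential, Cauchy matrix

\smallskip\noindent
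{\bf Mathematics Subject Classification} 93B11, 93B40, 65F35, 31A15
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}
Balanced truncation \cite{anto:2005,moor:1981} is the standard way to reduce the order of a continuous linear
time-invariant system
\begin{equation}\label{eq:CDS}
\bx'(t)=A\,\bx(t)+B\,\bu(t),\qquad \by(t)=C^{\T}\bx(t)
\end{equation}
when guarantees are wanted. Here $A\in\bbR^{n\times n}$, $B\in\bbR^{n\times m}$, $C\in\bbR^{n\times p}$, and we
assume throughout that the system is stable, controllable and observable. Let $\sigma_1\ge\cdots\ge\sigma_n>0$ be
its Hankel singular values, and let the reduced order $r$, $1\le r<n$, be such that
\begin{equation}\label{eq:q}
q:=\sigma_{r+1}/\sigma_r<1,\qquad g:=1-q.
\end{equation}
There are two guarantees. The reduced system is stable, by a theorem of Pernebo and Silverman \cite{pesi:1982},
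and its error in the $\cH_\infty$-norm is at most $2(\sigma_{r+1}+\cdots+\sigma_n)$ \cite{enns:1984,glov:1984}.

Both guarantees need the exact Gramians. For a large system only approximations are available, and then the
reduced system may be unstable; see Gugercin and Li \cite{guli:2005}. Zhang and Li \cite{zhli:2024} asked what can
be said if nothing is known about the two approximations except that they lie below the Gramians and have errors
of a prescribed size. They bound the distance between the approximate and the exact truncation, in the Hankel and
$\cH_2$-norms, by a multiple of the fourth root of these errors. More recently, Reis \cite{reis:2026} proved, for a
class of infinite-dimensional systems and for Gramians produced by the ADI iteration, that the reduced systems are
eventually stable and converge in the $\cH_\infty$-norm. That result gives no rate and no threshold.

One quantity is left undetermined in these analyses. The hypotheses and constants of \cite{zhli:2024} contain the
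solutions of two Lyapunov equations for the \emph{exact reduced} state matrix, and those solutions are large when
this matrix is nearly unstable. The theorem of Pernebo and Silverman says that they exist, and nothing about their
size. To learn from the original system how accurate the Gramians have to be, we must first answer a question about
exact balanced truncation: \emph{how much of the stability margin can it lose?}

We determine the worst case in both problems. Let $\what A$ be the state matrix of a balanced realization, let
$\what A_{11}$ be its leading $r\times r$ block, and let
\begin{equation}\label{eq:kappa}
d(M):=\min_{\omega\in\bbR}\sigma_{\min}(M-\iota\omega I),\qquad \kappa:=\|\what A\|_2/d(\what A).
\end{equation}
For a stable matrix $M$, $d(M)$ is the distance to instability. The number $\kappa\ge1$ depends only on the transfer
function, and it is within a factor $2n^2$ of the stiffness ratio of the poles (Lemma~\ref{lm:poles}). Our results
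are governed by the exponent
\begin{equation}\label{eq:mu}
\mu=\mu(q):=\frac4{\pi^2}\int_0^q\frac{K(k)}{1-k}\,dk,\qquad
K(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}}.
\end{equation}
Write $F\lessapprox G$ if $F\le c\,(\log 3\kappa)^c\,G$ with $c$ depending on $q$ only. Let $H_{\BT}$ and
$\wtd H_{\BT}$ be the transfer functions of the exact and the approximate truncation, and let $\epsilon$ be the
spectral-norm error of the approximate Gramians in balanced coordinates. We prove the following.
\begin{enumerate}[(i)]
\item The stability margins satisfy $d(\what A)/d(\what A_{11})\lessapprox\kappa^{\mu}$ (Theorem~\ref{thm:margin}).
\item There is an explicit $\chi\lessapprox\kappa^{\mu+1/2}$, depending only on $\kappa$ and $q$, such that if
      $\epsilon\le(\sigma_r-\sigma_{r+1})/(4\chi)$, then the approximate truncation is stable and
      $\|H_{\BT}-\wtd H_{\BT}\|_{\cH_\infty}\le12\chi\epsilon/g$ (Theorem~\ref{thm:approx}).
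\item For no $q\in(0,1)$ can the exponent of $\kappa$ be lowered, in (i), in the stability threshold of (ii), or in
      the error bound of (ii) (Theorem~\ref{thm:sharp}).
\end{enumerate}
The exponent behaves like $2q/\pi$ as $q\to0$ and like $\pi^{-2}\log^2(1/g)$ as $q\to1$. Some rounded values are
$$
\begin{array}{c|cccc}
q & 0.1 & 0.5 & 0.9 & 0.99\\ \hline
\mu(q) & 0.07 & 0.45 & 1.73 & 4.35
\end{array}
$$
Thus even a gap $\sigma_r=2\sigma_{r+1}$ does not prevent the loss of a power of $\kappa$, and no bound on the loss is
polynomial in $\kappa$ and $1/g$. On the other hand, for fixed $q$ and as $\kappa\to\infty$, about
$(\mu+\frac12)\log_{10}\kappa$ correct digits in the balanced Gramians, counted relative to $\sigma_r$, ensure stability
however large $n$ is. In the setting of \cite{zhli:2024}, statement (ii) replaces the fourth root by a square root, or by
the first power at the price of a factor $1/\sigma_n$, and it replaces the Hankel norm by the larger $\cH_\infty$-norm
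(Corollary~\ref{cor:ZL}).

Statements (i) and (ii) come from one inequality for block Gaussian elimination on a balanced matrix. To prove it we
fix the frequency and do complex analysis in a variable $\zeta$ whose singular points are the Hankel singular values.
The retained and the discarded states give two analytic functions of $\zeta$ with poles on opposite sides of the gap.
Their norms differ by a factor of about $\sqrt\kappa$ at most, and a maximum principle for the pair produces $\mu$.
The measure that is extremal for this principle then tells us where to put the Hankel singular values in the worst
examples.

Several tools are borrowed. The function $\Psi$ of Section~\ref{sec:pivot} is the transfer function that Sakhnovich
\cite{sakh:1986} attaches to a displacement equation. That a Schur complement inherits the Lyapunov equations is used
in the classical proof of the error bound \cite{enns:1984}. Potential theory is an established tool for matrices with
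displacement structure \cite{beto:2019}. Our examples are in Ober's canonical form \cite{ober:1987}, with a sign pattern
of the kind studied for another purpose in \cite{rdeg:2020}. We know of no earlier bound on $d(\what A_{11})$ in terms of
$d(\what A)$, $\kappa$ and $q$ alone.

The paper proceeds as follows. Section~\ref{sec:review} recalls exact and approximate balanced truncation and relates
$\kappa$ and $\epsilon$ to the data in the original coordinates. Section~\ref{sec:pivot} proves the elimination inequality.
Section~\ref{sec:quality} deduces (i) and (ii), Section~\ref{sec:sharp} proves (iii), and Section~\ref{sec:concl} concludes.
Two appendices contain the potential theory and a perturbation lemma for subspaces.

\bigskip\noindent
{\bf Notation.}
We write $\iota=\sqrt{-1}$, $\bbC_+=\{\zeta:\re\zeta>0\}$, and $\log$ for the natural logarithm. The transpose, conjugate
transpose, column space and smallest singular value of $M$ are $M^{\T}$, $M^{\HH}$, $\cR(M)$ and $\sigma_{\min}(M)$.
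The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, the semidefinite order is $\preceq$, and $\be_j$
is the $j$th coordinate vector. A matrix is stable if its eigenvalues have negative real parts, and
$\|H\|_{\cH_\infty}=\sup_{\omega\in\bbR}\|H(\iota\omega)\|_2$. Subscripts $1$ and $2$ on blocks refer to the partition
$n=r+(n-r)$.

\section{Review of balanced truncation}\label{sec:review}
\subsection{Exact and approximate truncation}
The transfer function of \eqref{eq:CDS} is $H(s)=C^{\T}(sI-A)^{-1}B$, and the Gramians $P,Q\succ0$ solve
$$
AP+PA^{\T}+BB^{\T}=0,\qquad A^{\T}Q+QA+CC^{\T}=0 .
$$
There is a nonsingular $T$ with
$$
TPT^{\T}=T^{-\T}QT^{-1}=\Sigma=\diag(\sigma_1,\ldots,\sigma_n)=\diag(\Sigma_1,\Sigma_2).
$$
It is unique up to a left orthogonal factor that commutes with $\Sigma$, and none of the quantities below depends on
that factor. The balanced realization $\what A=TAT^{-1}$, $\what B=TB$, $\what C=T^{-\T}C$ satisfies
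\begin{equation}\label{eq:bal}
\what A\Sigma+\Sigma\what A^{\T}+\what B\what B^{\T}=0,\qquad
\what A^{\T}\Sigma+\Sigma\what A+\what C\what C^{\T}=0 .
\end{equation}
The balanced truncation has the transfer function $H_{\BT}(s)=\what C_1^{\T}(sI-\what A_{11})^{-1}\what B_1$.

\begin{theorem}[\cite{enns:1984,glov:1984,pesi:1982}]\label{thm:classical}
If $\sigma_r>\sigma_{r+1}$, then $\what A_{11}$ is stable and
$\|H-H_{\BT}\|_{\cH_\infty}\le2\sum_{j>r}\sigma_j$.
\end{theorem}

Approximate balanced truncation starts from real approximations $\wtd P=\wtd S\wtd S^{\T}$ and
$\wtd Q=\wtd R\wtd R^{\T}$, usually of low rank. Let $\wtd\sigma_1\ge\wtd\sigma_2\ge\cdots$ be the singular values of
$\wtd S^{\T}\wtd R$, padded with zeros, and let $\wtd U_1\wtd\Sigma_1\wtd V_1^{\T}$ be its SVD truncated to rank $r$. With
$\wtd X_1=\wtd S\wtd U_1\wtd\Sigma_1^{-1/2}$ and $\wtd Y_1=\wtd R\wtd V_1\wtd\Sigma_1^{-1/2}$, the reduced system is
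$$
\wtd A_{11}=\wtd Y_1^{\T}A\wtd X_1,\qquad\wtd B_1=\wtd Y_1^{\T}B,\qquad\wtd C_1=\wtd X_1^{\T}C,
$$
and $\wtd H_{\BT}$ is its transfer function. If $\wtd\sigma_r>\wtd\sigma_{r+1}$, then $\cR(\wtd X_1)$ and $\cR(\wtd Y_1)$ are
the invariant subspaces of $\wtd P\wtd Q$ and $\wtd Q\wtd P$ for the $r$ largest eigenvalues. We call them the
\emph{dominant subspaces}. They determine the reduced system up to similarity; cf.\ \cite[Theorem~2.1]{zhli:2024}.
The procedure commutes with changes of coordinates, so we may analyze it in balanced coordinates. We measure
the error of the Gramians by
\begin{equation}\label{eq:eps}
\epsilon:=\max\big\{\|T(P-\wtd P)T^{\T}\|_2,\ \|T^{-\T}(Q-\wtd Q)T^{-1}\|_2\big\}.
\end{equation}

\subsection{The parameters in the original coordinates}
Both $\kappa$ and $\epsilon$ can be estimated without knowing $T$. For a stable matrix $M$, let $\varrho(M)$ be its spectral
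radius and let $\alpha(M)$ be the distance from its spectrum to the imaginary axis. Note that $d(M)\le\alpha(M)$.

\begin{lemma}\label{lm:poles}
We have $\|\what A\|_2\le\sqrt2\,n\,\varrho(A)$ and $d(\what A)\ge\alpha(A)/(\sqrt2\,n)$. Consequently
$$
\frac{\varrho(A)}{\alpha(A)}\le\kappa\le2n^2\,\frac{\varrho(A)}{\alpha(A)} .
$$
\end{lemma}

\begin{proof}
Adding the equations \eqref{eq:bal} shows that $Z=\what A+\what A^{\T}$ satisfies $Z\Sigma+\Sigma Z\preceq0$.
Testing with the eigenvectors of $Z$ gives $Z\preceq0$. Now let $M+M^{\HH}\preceq0$, and let $[m_{ij}]$ be a Schur form of $M$
with diagonal entries $\lambda_i$. The $2\times2$ principal minors of its Hermitian part give
$|m_{ij}|^2\le4|\lambda_i||\lambda_j|$ for $i<j$. Hence $\|M\|_{\rm F}^2\le2(\sum_i|\lambda_i|)^2$. Apply this to $M=\what A$ and to
$M=(\what A-\iota\omega I)^{-1}$.
\end{proof}

\begin{lemma}\label{lm:eps}
Let $\|P-\wtd P\|_2\le\epsilon_1$, $\|Q-\wtd Q\|_2\le\epsilon_2$, and
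$\tau=\max\{\epsilon_1\|Q\|_2,\epsilon_2\|P\|_2\}$. Then $\epsilon\le\tau/\sigma_n$. If also $\wtd P\preceq P$ and
$\wtd Q\preceq Q$, then $\epsilon\le\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $E=T(P-\wtd P)T^{\T}$. Since $T^{\T}\Sigma T=Q$, we have $\|\Sigma^{1/2}E\Sigma^{1/2}\|_2\le\epsilon_1\|Q\|_2\le\tau$, and so
$\|E\|_2\le\tau/\sigma_n$. If $0\preceq E\preceq\Sigma$, then
$\|E\|_2^2\le\|E^{1/2}\Sigma E^{1/2}\|_2=\|\Sigma^{1/2}E\Sigma^{1/2}\|_2\le\tau$. The argument for $Q$ is the same.
\end{proof}

\section{Block elimination in balanced coordinates}\label{sec:pivot}
We shall need to shift and scale $\what A$. In this section, therefore, $A,B,C$ are any complex matrices with
\begin{equation}\label{eq:lyap}
A\Sigma+\Sigma A^{\HH}+BB^{\HH}=0,\qquad A^{\HH}\Sigma+\Sigma A+CC^{\HH}=0,
\end{equation}
where $A$ is nonsingular and
\begin{equation}\label{eq:a}
\|A\|_2\le a,\qquad\|A^{-1}\|_2\le a .
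\end{equation}
In particular $a\ge1$. If $A_{11}$ is nonsingular, then $\by=A\bx$ is equivalent to
\begin{equation}\label{eq:Pi}
\begin{bmatrix}\bx_1\\ \by_2\end{bmatrix}=\Pi\begin{bmatrix}\by_1\\ \bx_2\end{bmatrix},\qquad
\Pi:=\begin{bmatrix}A_{11}^{-1}&-A_{11}^{-1}A_{12}\\ A_{21}A_{11}^{-1}&A_{22}-A_{21}A_{11}^{-1}A_{12}\end{bmatrix}.
\end{equation}
The matrix $\Pi$ is known as the principal pivot transform of $A$ \cite{tsat:2000}. Our goal is to bound its norm by
\begin{equation}\label{eq:chi}
\chi(a,q):=\frac{\ell^2}{g}\left(\frac{2400\,\ell^2a}{g}\right)^{1+2\mu(q)},\qquad \ell:=12+2\log\frac ag .
\end{equation}

\subsection{An associated rational function}
Define
$$
\cA=\begin{bmatrix}A&0\\0&-A^{\HH}\end{bmatrix},\quad
\cM=\begin{bmatrix}0&\Sigma\\ \Sigma&0\end{bmatrix},\quad
\cJ=\begin{bmatrix}0&-I_n\\ I_n&0\end{bmatrix},\quad
\cC=\begin{bmatrix}C^{\HH}&0\\0&B^{\HH}\end{bmatrix},\quad
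\cB=\cJ\cC^{\HH}.
$$
Then $\cJ\cM=-\cM\cJ$ and $\cA\cJ=-\cJ\cA^{\HH}$, and the two equations \eqref{eq:lyap} together say that
$\cA\cM-\cM\cA=\cB\cC$. For $\zeta\ne\pm\sigma_j$ let $\cZ=\cZ(\zeta)=(\zeta I-\cM)^{-1}$. For any matrix $W$ we have
$W\cZ-\cZ W=\cZ(W\cM-\cM W)\cZ$, and therefore
\begin{equation}\label{eq:comm}
\cA\cZ-\cZ\cA=\cZ\cB\,\cC\cZ,\qquad
\cZ\cA^{-1}-\cA^{-1}\cZ=\cZ\cA^{-1}\cB\,\cC\cA^{-1}\cZ .
\end{equation}
Finally, let
$$
\Psi(\zeta)=I-\cC\cA^{-1}\cZ(\zeta)\cB,\qquad
\gamma(\zeta)=\max_{j,\pm}\frac{|\zeta|+\sigma_j}{|\zeta\pm\sigma_j|}\ge1 .
$$

\begin{lemma}\label{lm:Psi}
Assume \eqref{eq:lyap} and \eqref{eq:a}, and let $\zeta\ne0,\pm\sigma_j$.
\begin{enumerate}[{\rm (a)}]
\item We have $\Psi\,\cC\cZ=\cC\cA^{-1}\cZ\cA$ and $\Psi^{-1}=I+\cC\cZ\cA^{-1}\cB$.
\item If $\zeta=\iota t$ with $t$ real, then $\Psi(\zeta)$ is unitary, and for $\by=A\bx$
\begin{equation}\label{eq:energy}
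|t|\,\left\|\cC\cZ(\iota t)\begin{bmatrix}\bx\\0\end{bmatrix}\right\|_2^2
\le\|\bx_1\|_2\|\by_1\|_2+\|\bx_2\|_2\|\by_2\|_2 .
\end{equation}
\item Each of $\cC\cZ$, $\cZ\cB$, $\cC\cA^{-1}\cZ$, $\cZ\cA^{-1}\cB$ has norm at most $\gamma(\zeta)\sqrt{2a/|\zeta|}$.
      On the imaginary axis the factor $\gamma(\zeta)$ can be omitted.
\item Both $\Psi(\zeta)$ and $\Psi(\zeta)^{-1}$ have norm at most $5a\gamma(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:comm}, $\Psi\cC\cZ=\cC\cZ-\cC\cA^{-1}(\cA\cZ-\cZ\cA)=\cC\cA^{-1}\cZ\cA$. Hence
$\Psi(I+\cC\cZ\cA^{-1}\cB)=\Psi+\cC\cA^{-1}\cZ\cB=I$, which proves (a).

Let $\zeta=\iota t$. Then $\cZ\cJ=-\cJ\cZ^{\HH}$, and so
\begin{equation}\label{eq:axis}
\cZ\cB=-\cJ(\cC\cZ)^{\HH},\qquad(\cC\cZ)^{\HH}\cC\cZ=\cJ(\cA\cZ-\cZ\cA),
\end{equation}
where the second identity follows from the first and \eqref{eq:comm}. The first identity and
$\cJ\cA^{-\HH}=-\cA^{-1}\cJ$ give $\Psi^{\HH}=I-\cC\cZ\cJ\cA^{-\HH}\cC^{\HH}=\Psi^{-1}$.
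The lower left block of $\cZ(\iota t)$ is $-F$, where $F=\Sigma(\Sigma^2+t^2I)^{-1}$. The upper left block of the second
identity therefore shows that the left side of \eqref{eq:energy} equals $-2|t|\re(\bx^{\HH}F\by)$. Since $F$ is diagonal and
$0\preceq2|t|F\preceq I$, we obtain (b).

As $\|\cZ(\iota t)\|_2\le1/|t|$, \eqref{eq:axis} also gives $\|\cZ\cB\|_2=\|\cC\cZ\|_2\le\sqrt{2a/|t|}$ at $\zeta=\iota t$.
The triple $(A^{-1},A^{-1}B,A^{-\HH}C)$ satisfies \eqref{eq:lyap} and \eqref{eq:a} as well. Its matrices $\cC$ and $\cB$ are
$\cC\cA^{-1}$ and $\cA^{-1}\cB$, up to the sign of a block row and of a block column, respectively. This proves (c) on the
imaginary axis. For general $\zeta$ put $t=|\zeta|$. Then $\cZ(\zeta)$ is the product of the commuting matrices $\cZ(\iota t)$ and
$(\iota tI-\cM)\cZ(\zeta)$, and the latter has norm at most $\gamma(\zeta)$. This proves (c).

With the same $t$, we have $\Psi(\zeta)-\Psi(\iota t)=(\zeta-\iota t)\,\cC\cA^{-1}\cZ(\iota t)\,\cZ(\zeta)\cB$. Thus
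$\|\Psi(\zeta)\|_2\le1+4a\gamma(\zeta)$ by (b) and (c). The formula for $\Psi^{-1}$ in (a) is treated in the same way.
\end{proof}

\subsection{A bound on the pivot transform}
Let $\bbE_1=[1,\infty)$ and $\bbE_2=(0,q]$. If $\sigma_r=1$, these sets contain the retained and the discarded Hankel
singular values, respectively. The exponent $\mu$ enters through the next lemma, which is proved in
Appendix~\ref{sec:potential}.

\begin{lemma}\label{lm:max}
Let $0<\eta\le1/2$, $\gamma_0=16/(g\eta^2)$, $\rho=1-\eta g$, and $L>0$. For $i=1,2$, let $u_i$ be continuous on
$\overline{\bbC}_+\setminus(\bbE_i\cup\{0\})$, subharmonic in $\bbC_+\setminus\bbE_i$, zero on the imaginary axis, and bounded
above near $0$ and $\infty$. Suppose that $|u_1(\zeta)-u_2(\zeta)|\le L$ at every $\zeta\in\bbC_+$ such that
\begin{equation}\label{eq:away}
|\zeta|+\sigma\le\gamma_0|\zeta-\sigma|\quad\mbox{for all $\sigma\in\bbE_1\cup\bbE_2$.}
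\end{equation}
Then $u_1\le\mu L/(1-\eta)^2$ on the half circle $|\zeta|=q/\rho$, and $u_2\le\mu L/(1-\eta)^2$ on the half circle $|\zeta|=\rho$.
\end{lemma}

\begin{theorem}\label{thm:pivot}
Assume \eqref{eq:q}, \eqref{eq:lyap} and \eqref{eq:a}. Then $A_{11}$ is nonsingular and $\|\Pi\|_2\le\chi(a,q)$.
\end{theorem}

\begin{proof}
After scaling $\Sigma$, $B$ and $C$ we may assume that $\sigma_r=1$. Take $\eta=1/\ell$ in Lemma~\ref{lm:max}, so that
$\gamma_0=16\ell^2/g$. Let $\by=A\bx$, and put
$$
\bz=\begin{bmatrix}\bx_1\\ \by_2\end{bmatrix},\qquad\bw=\begin{bmatrix}\by_1\\ \bx_2\end{bmatrix}.
$$
It suffices to show that $\|\bz\|_2\le\chi\|\bw\|_2$, since the case $\bw=0$ then shows that $A_{11}$ is nonsingular.

\emph{Step 1: two analytic functions.}
Write $\left[\begin{smallmatrix}\bx\\0\end{smallmatrix}\right]=\check\bx_1+\check\bx_2$, where $\check\bx_i\in\bbC^{2n}$ keeps the
block $\bx_i$ and is zero elsewhere, and do the same for $\by$. Let
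$$
f_1(\zeta)=\zeta^{1/2}\,\cC\cZ(\zeta)\check\bx_1,\qquad
f_2(\zeta)=\zeta^{1/2}\,\cC\cA^{-1}\cZ(\zeta)\check\by_2 .
$$
The vector $\cZ\check\bx_1$ involves only $\Sigma_1$, and $\cZ\check\by_2$ involves only $\Sigma_2$. So $f_i$ is analytic in
$\bbC_+\setminus\bbE_i$, and it tends to zero at $0$ and $\infty$. By Lemma~\ref{lm:Psi}(a),
\begin{equation}\label{eq:link}
f_2+\zeta^{1/2}\cC\cA^{-1}\cZ\check\by_1=\Psi\,\big(f_1+\zeta^{1/2}\cC\cZ\check\bx_2\big).
\end{equation}
Fix any number
\begin{equation}\label{eq:M}
M>\sqrt{\|\bz\|_2\|\bw\|_2}+\gamma_0\sqrt{2a}\,\|\bw\|_2 .
\end{equation}
On the imaginary axis, the two sides of \eqref{eq:link} and the vector in parentheses have norm at most
$\sqrt{\|\bz\|_2\|\bw\|_2}$, by Lemma~\ref{lm:Psi}(b). Hence $\|f_1\|_2,\|f_2\|_2\le M$ there, by Lemma~\ref{lm:Psi}(c).
At a point of $\bbC_+$ that satisfies \eqref{eq:away} we have $\gamma(\zeta)\le\gamma_0$. There Lemma~\ref{lm:Psi}(c,d) gives
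$$
\|f_2\|_2\le5a\gamma_0(\|f_1\|_2+M)+M\le N\max\{\|f_1\|_2,M\},\qquad N:=15a\gamma_0,
$$
and the same holds with $f_1$ and $f_2$ exchanged.

\emph{Step 2: the maximum principle.}
By Step 1, the functions $u_i=\log\max\{\|f_i\|_2/M,1\}$ satisfy the hypotheses of Lemma~\ref{lm:max} with $L=\log N$.
Since $\ell\ge12$,
$$
\log N=\log240+2\log\ell+\frac\ell2-6\le\ell,\qquad
\ell\left[\frac1{(1-\eta)^2}-1\right]=\frac{\ell(2\ell-1)}{(\ell-1)^2}\le\frac{276}{121}<\log10 .
$$
Thus $L/(1-\eta)^2\le\log(10N)$. With $\Lambda=(10N)^\mu$ we conclude that
\begin{equation}\label{eq:circles}
\|f_1(\zeta)\|_2\le\Lambda M\ \ \mbox{for $|\zeta|=q/\rho$},\qquad
\|f_2(\zeta)\|_2\le\Lambda M\ \ \mbox{for $|\zeta|=\rho$}.
\end{equation}
This holds on the full circles. Indeed, $\cZ(-\zeta)=-\cD\cZ(\zeta)\cD$ with $\cD=\diag(I_n,-I_n)$, and $\cC$ and $\cC\cA^{-1}$ are
block diagonal, so that $\|f_i(-\zeta)\|_2=\|f_i(\zeta)\|_2$.

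\emph{Step 3: recovering the vectors.}
Both radii lie in $(q,1)$, and $\gamma(\zeta)\le2/(\eta g)\le\gamma_0$ on both circles. Over either circle,
$\frac1{2\pi\iota}\oint\cZ\,d\zeta=\cP:=\diag(0_r,I_{n-r},0_r,I_{n-r})$. Apply the identities \eqref{eq:comm} to $\check\bx_1$ and
to $\check\by_2$, respectively, and integrate:
\begin{align*}
-\cP\cA\check\bx_1&=\frac1{2\pi\iota}\oint_{|\zeta|=q/\rho}(\cZ\cB)(\cC\cZ\check\bx_1)\,d\zeta,\\
-(I-\cP)\cA^{-1}\check\by_2&=\frac1{2\pi\iota}\oint_{|\zeta|=\rho}(\cZ\cA^{-1}\cB)(\cC\cA^{-1}\cZ\check\by_2)\,d\zeta .
\end{align*}
The left sides have norms $\|A_{21}\bx_1\|_2$ and $\|(A^{-1})_{12}\by_2\|_2$. By Lemma~\ref{lm:Psi}(c) and
\eqref{eq:circles}, both norms are at most $\gamma_0\sqrt{2a}\,\Lambda M$. Since $\by_2=A_{21}\bx_1+A_{22}\bx_2$ and
$\bx_1=(A^{-1})_{11}\by_1+(A^{-1})_{12}\by_2$, we get
$$
\|\bz\|_2\le a\|\bw\|_2+2bM,\qquad b:=\gamma_0\sqrt a\,\Lambda .
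$$
Let $M$ decrease to the right side of \eqref{eq:M}. Because $a+2\sqrt2\,b\gamma_0\sqrt a\le3b^2$, this gives
$$
\|\bz\|_2\le2b\sqrt{\|\bz\|_2\|\bw\|_2}+3b^2\|\bw\|_2,
$$
and hence $\|\bz\|_2\le9b^2\|\bw\|_2$. Finally, $9b^2=(9\gamma_0/150)(10N)^{1+2\mu}\le\chi(a,q)$.
\end{proof}

The pivot transform also inherits the Lyapunov equations. Let
\begin{equation}\label{eq:BpiCpi}
B_\pi=\begin{bmatrix}-A_{11}^{-1}B_1\\ B_2-A_{21}A_{11}^{-1}B_1\end{bmatrix},\qquad
C_\pi^{\HH}=\big[\,C_1^{\HH}A_{11}^{-1},\ \ C_2^{\HH}-C_1^{\HH}A_{11}^{-1}A_{12}\,\big].
\end{equation}

\begin{lemma}\label{lm:inherit}
Under the hypotheses of Theorem~\ref{thm:pivot},
$$
\Pi\Sigma+\Sigma\Pi^{\HH}+B_\pi B_\pi^{\HH}=0,\qquad\Pi^{\HH}\Sigma+\Sigma\Pi+C_\pi C_\pi^{\HH}=0 .
$$
Hence $\|WB_\pi\|_2^2$ and $\|WC_\pi\|_2^2$ are at most $2\chi\|W\|_2\|W\Sigma\|_2$ for every $W$ with $n$ columns.
\end{lemma}

\begin{proof}
In the notation of the last proof, $\bz=\Pi\bw$ and $C_\pi^{\HH}\bw=C^{\HH}\bx$. So for every $\bw$,
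$$
\|C_\pi^{\HH}\bw\|_2^2=-2\re(\bx^{\HH}\Sigma\by)=-2\re(\bw^{\HH}\Sigma\Pi\bw),
$$
which is the second equation. Apply it to the triple $(A^{\HH},C,B)$. With $S=\diag(I_r,-I_{n-r})$, the matrices $\Pi$ and
$C_\pi$ of that triple are $S\Pi^{\HH}S$ and $-SB_\pi$, and the first equation follows. For the last claim, multiply the
equations by $W$ on the left and $W^{\HH}$ on the right.
\end{proof}

\section{Quality of the reduced systems}\label{sec:quality}
We return to the system \eqref{eq:CDS}, with the gap \eqref{eq:q}. From now on
$$
a=\sqrt{3\kappa},\qquad\chi=\chi(a,q),
$$
so that $\chi\lessapprox\kappa^{\mu+1/2}$. For $\omega\in\bbR$ put
\begin{equation}\label{eq:shift}
c_\omega=\frac{\|(\what A-\iota\omega I)^{-1}\|_2}a,\quad
A_\omega=c_\omega(\what A-\iota\omega I),\quad B_\omega=\sqrt{c_\omega}\,\what B,\quad C_\omega=\sqrt{c_\omega}\,\what C .
\end{equation}
This triple satisfies \eqref{eq:lyap}. It also satisfies \eqref{eq:a}. Indeed $\|A_\omega^{-1}\|_2=a$, and
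$$
\|\what A-\iota\omega I\|_2\le\|\what A\|_2+|\omega|\le2\|\what A\|_2+\sigma_{\min}(\what A-\iota\omega I)
$$
gives $\|A_\omega\|_2\le(2\kappa+1)/a\le a$.

\subsection{Stability margin of the exact truncation}
\begin{theorem}\label{thm:margin}
Let the system \eqref{eq:CDS} be stable, controllable and observable, and let $\sigma_r>\sigma_{r+1}$. Then
$$
\|(\what A_{11}-\iota\omega I)^{-1}\|_2\le\frac\chi a\,\|(\what A-\iota\omega I)^{-1}\|_2\quad\mbox{for all $\omega\in\bbR$.}
$$
In particular,
\begin{equation}\label{eq:margin}
\frac{d(\what A)}{d(\what A_{11})}\le\frac\chi a\lessapprox\kappa^{\mu(q)} .
\end{equation}
\end{theorem}

\begin{proof}
The leading block of the pivot transform of $A_\omega$ is $c_\omega^{-1}(\what A_{11}-\iota\omega I)^{-1}$. By
Theorem~\ref{thm:pivot} its norm is at most $\chi$.
\end{proof}

The theorem has a version that mentions only poles.

\begin{corollary}\label{cor:poles}
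Under the same hypotheses, with $a_1=n\sqrt{6\varrho(A)/\alpha(A)}$,
$$
\alpha(\what A_{11})\ge\frac{\alpha(A)}{\sqrt2\,n}\cdot\frac{a_1}{\chi(a_1,q)} .
$$
\end{corollary}

\begin{proof}
Combine $\alpha(\what A_{11})\ge d(\what A_{11})$ with \eqref{eq:margin} and Lemma~\ref{lm:poles}. Note that $a\le a_1$ and that
$\chi(a,q)/a$ increases with $a$.
\end{proof}

For example, suppose that the poles of $H$ lie in the unit disk and at distance at least $\alpha$ from the imaginary axis.
For fixed $q$, and up to constants and logarithms, the poles of $H_{\BT}$ then keep the distance $\alpha^{1+\mu}/n^{1+2\mu}$.

\subsection{Stability and error of the approximate truncation}
Treating $\wtd A_{11}$ as an arbitrary perturbation of $\what A_{11}$ and using \eqref{eq:margin} would require an accuracy
of order $\kappa^{-\mu-1}$. We gain the factor $\sqrt\kappa$ by using all four blocks of $\Pi$.

\begin{theorem}\label{thm:approx}
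Under the hypotheses of Theorem~\ref{thm:margin}, let $\wtd P,\wtd Q\succeq0$ be any approximate Gramians whose error
\eqref{eq:eps} satisfies
\begin{equation}\label{eq:threshold}
\epsilon\le\frac{\sigma_r-\sigma_{r+1}}{4\chi} .
\end{equation}
Then $\wtd\sigma_r>\wtd\sigma_{r+1}$, the matrix $\wtd A_{11}$ is stable, and
\begin{equation}\label{eq:Hinf}
\|H_{\BT}-\wtd H_{\BT}\|_{\cH_\infty}\le\frac{12\chi}g\,\epsilon,\qquad
\|H-\wtd H_{\BT}\|_{\cH_\infty}\le2\sum_{j=r+1}^n\sigma_j+\frac{12\chi}g\,\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Work in balanced coordinates and let $\xi=2\epsilon/g$. Then $\xi\le\sigma_r/(2\chi)$. By Lemma~\ref{lm:subspace},
$\wtd\sigma_r>\wtd\sigma_{r+1}$, and the dominant subspaces are spanned by
$\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$ with
$\|X\Sigma_1\|_2,\|Y\Sigma_1\|_2\le\xi$. Hence
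\begin{equation}\label{eq:Delta}
\Delta:=\begin{bmatrix}0&-Y^{\T}\\X&0\end{bmatrix}\quad\mbox{satisfies}\quad
\|\Delta\|_2\le\frac\xi{\sigma_r}\le\frac1{2\chi},\quad\|\Delta\Sigma\|_2\le\xi,\quad\|\Delta^{\T}\Sigma\|_2\le\xi .
\end{equation}
Fix $\omega$, and let $\Pi$, $B_\pi$, $C_\pi$ belong to the triple \eqref{eq:shift}. For vectors related by
$\by=A_\omega\bx+B_\omega\bu$, define $\bz$ and $\bw$ as in the proof of Theorem~\ref{thm:pivot}. Solving for $\bx_1$ gives
\begin{equation}\label{eq:LFT}
\bz=\Pi\bw+B_\pi\bu,\qquad C_\omega^{\HH}\bx=C_\pi^{\HH}\bw+H_{\BT}(\iota\omega)\bu .
\end{equation}
Projection onto the dominant subspaces imposes $\bx_2=X\bx_1$ and $\by_1+Y^{\T}\by_2=0$, that is, $\bw=\Delta\bz$.

\emph{Stability.} An eigenvector of $\wtd A_{11}$ for the eigenvalue $\iota\omega$ would give a solution with $\bu=0$ and
$\bx_1\ne0$. Then $\bz=\Pi\Delta\bz$, which is impossible because $\|\Pi\Delta\|_2\le1/2$. The same argument applies to $t\Delta$.
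So none of the matrices
$$
(I+t^2Y^{\T}X)^{-1}\,[\,I,\ tY^{\T}]\,\what A\begin{bmatrix}I\\tX\end{bmatrix},\qquad0\le t\le1,
$$
has an imaginary eigenvalue. They form a continuous path from the stable matrix $\what A_{11}$ to a matrix similar to
$\wtd A_{11}$. Hence $\wtd A_{11}$ is stable.

\emph{Error.} When $\bw=\Delta\bz$, the output $C_\omega^{\HH}\bx$ equals $\wtd H_{\BT}(\iota\omega)\bu$. Thus \eqref{eq:LFT} gives
\begin{align}
\wtd H_{\BT}(\iota\omega)-H_{\BT}(\iota\omega)&=C_\pi^{\HH}(I-\Delta\Pi)^{-1}\Delta B_\pi\label{eq:diff}\\
&=C_\pi^{\HH}\Delta B_\pi+(\Delta^{\T}C_\pi)^{\HH}\,\Pi(I-\Delta\Pi)^{-1}\,\Delta B_\pi .\nonumber
\end{align}
By Lemma~\ref{lm:inherit} and \eqref{eq:Delta}, the last term has norm at most $(2\chi\xi^2/\sigma_r)(2\chi)\le2\chi\xi$.
The other term is
$$
C_\pi^{\HH}\Delta B_\pi=\big([0,I]C_\pi\big)^{\HH}[X,0]B_\pi-\big([Y,0]C_\pi\big)^{\HH}[0,I]B_\pi .
$$
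By Lemma~\ref{lm:inherit} again, each of these two products has norm at most
$(2\chi\sigma_{r+1})^{1/2}(2\chi\xi^2/\sigma_r)^{1/2}\le2\chi\xi$. The total is at most $6\chi\xi=12\chi\epsilon/g$. The second
bound in \eqref{eq:Hinf} now follows from Theorem~\ref{thm:classical}.
\end{proof}

Together with Lemma~\ref{lm:eps}, the theorem gives a result under the assumptions of \cite{zhli:2024}.

\begin{corollary}\label{cor:ZL}
Under the hypotheses of Theorem~\ref{thm:margin}, let $0\preceq\wtd P\preceq P$ and $0\preceq\wtd Q\preceq Q$, and let $\tau$ be
as in Lemma~\ref{lm:eps}. If $\min\{\sqrt\tau,\tau/\sigma_n\}\le(\sigma_r-\sigma_{r+1})/(4\chi)$, then $\wtd A_{11}$ is stable and
$$
\|H_{\BT}-\wtd H_{\BT}\|_{\cH_\infty}\le\frac{12\chi}g\,\min\Big\{\sqrt\tau,\frac\tau{\sigma_n}\Big\}.
$$
\end{corollary}

\begin{remark}\label{rk:digits}
The series $K(k)=\frac\pi2\sum_{j\ge0}\binom{2j}j^216^{-j}k^{2j}$ and the bound $\binom{2j}j^216^{-j}\le1/(\pi j)$ give
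$K(k)\le\frac\pi2+\frac12\log\frac1{1-k}$. Hence
$$
\mu(q)\le\frac2\pi\log\frac1g+\frac1{\pi^2}\log^2\frac1g,\qquad
\log\chi=O\Big(\log\frac{2\kappa}g\,\log^2\frac2g\Big),
$$
with an absolute constant. So the number of digits that \eqref{eq:threshold} asks for, relative to $\sigma_r$, is polylogarithmic
in $\kappa$ and $1/g$. Since $K(k)\sim\frac12\log\frac1{1-k}$ as $k\to1$, we also have $\mu(q)\sim\pi^{-2}\log^2(1/g)$ as $q\to1$.
\end{remark}

\section{Sharpness of the exponents}\label{sec:sharp}
Write $F\approx G$ if $F\lessapprox G$ and $G\lessapprox F$. In this section $q$ is fixed, and all implied constants may depend on it.

\begin{theorem}\label{thm:sharp}
Let $0<q<1$. For every sufficiently large $L$ there is a real, stable, controllable, observable and balanced system with $m=p=1$ and
$$
n=2r=O(L\log L),\quad\sigma_r=1,\quad\sigma_{r+1}=q,\quad\sigma_1/\sigma_n\le L^2,\quad\log\kappa=2L+O(\log L),
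$$
which has the following properties for some $\epsilon_0\approx\kappa^{-\mu-1/2}$.
\begin{enumerate}[{\rm (a)}]
\item $d(\what A)/d(\what A_{11})\approx\kappa^\mu$ and $\alpha(A)/\alpha(\what A_{11})\approx\kappa^\mu$.
\item There are $0\prec\wtd P\preceq P$ and $0\prec\wtd Q\preceq Q$ with $\epsilon\le2\epsilon_0$ and
      $\wtd\sigma_r>\wtd\sigma_{r+1}$ for which $\wtd A_{11}$ has a positive eigenvalue.
\item For each $\epsilon'\in(0,\epsilon_0)$ there are $0\prec\wtd P\preceq P$ and $0\prec\wtd Q\preceq Q$ with $\epsilon\le\epsilon'$ and
      $\wtd\sigma_r>\wtd\sigma_{r+1}$ for which $|H_{\BT}(0)-\wtd H_{\BT}(0)|\ge\epsilon'/\epsilon_0$.
\end{enumerate}
\end{theorem}

Since $\mu$ is unbounded, no polynomial in $n$, $\kappa$, $\sigma_1/\sigma_n$ and $1/g$ bounds the loss of stability margin, or
the reciprocal of the accuracy needed for stability.

\subsection{Choice of the Hankel singular values}
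We use the Green function $G$, the measure $\nu$ on $(0,q)$, and its potential $V_2$, all defined in \eqref{eq:nu} and \eqref{eq:V}.
By Lemma~\ref{lm:potential}(b,d),
\begin{equation}\label{eq:equil}
V_2(y)-V_2(q/y)=1\ \ \mbox{for $0<y\le q$},\qquad V_2(1)=\mu,\qquad V_2(q)=1+\mu .
\end{equation}
The density of $\nu$ is comparable to $1/(y\sqrt{q-y})$. So we can define $q=y_1>y_2>\cdots$ by $\nu([y_{j+1},y_j])=1/L$, and
$y_j\to0$. Let $r$ be the first index with $y_{r+1}<1/L$. Then $r\le1+L\nu([1/L,q])=O(L\log L)$. For $1\le i\le r$ put
$$
x_i=q/y_i\in[1,qL],\qquad\varphi_i=\sum_{j\le r,\ j\ne i}G(y_i,y_j),\qquad\psi_i=\sum_{j\le r}G(x_i,y_j).
$$
Note that $G(x_i,x_j)=G(y_i,y_j)$ and $G(x_i,y_j)=G(x_j,y_i)$.

\begin{lemma}\label{lm:sums}
Uniformly in $i$ we have $\varphi_i-\psi_i\le L+O(1)$. Moreover, $\varphi_1=(1+\mu)L+O(\log L)$ and $\psi_1=\mu L+O(1)$.
\end{lemma}

\begin{proof}
The function $G(x,\cdot)$ increases on $(0,x)$ and decreases on $(x,\infty)$. Each term of $\varphi_i$ is therefore at most the
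$\nu$-average of $G(y_i,\cdot)$ over the interval that joins $y_j$ to the next node in the direction of $y_i$. These intervals do not
overlap, so $\varphi_i\le LV_2(y_i)$. In the same way $\psi_i\le G(1,q)+LV_2(x_i)$. Using the intervals $[y_{j+1},y_j]$ instead, we get
$$
\psi_i\ge L\int_{y_{r+1}}^qG(x_i,y)\,d\nu(y),\qquad\varphi_1\ge L\int_{y_{r+1}}^{y_2}G(q,y)\,d\nu(y).
$$
For $x\ge q$ and $y\le1/L$ we have $G(x,y)=O(y)$, so $L\int_0^{1/L}G(x,y)\,d\nu(y)=O(1)$. Also $q-y_2$ is comparable to $L^{-2}$, so
$L\int_{y_2}^qG(q,y)\,d\nu(y)=O(\log L)$. Hence $\psi_i=LV_2(x_i)+O(1)$ and $\varphi_1=LV_2(q)+O(\log L)$. Now use \eqref{eq:equil}.
\end{proof}

\subsection{The system and its stability margin}
Let $(\lambda_1,\ldots,\lambda_{2r})=(x_1,\ldots,x_r,-y_1,\ldots,-y_r)$ and $b_i=|\lambda_i|^{1/2}$. Define
$$
\Gamma=\left[\frac{b_ib_j}{\lambda_i+\lambda_j}\right],\quad S=\diag(I_r,-I_r),\quad
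A=-\Gamma S,\quad B=\bb,\quad C=S\bb,\quad\Sigma=\diag(|\lambda_i|).
$$
The first block of $\Sigma$ is listed in increasing order, which is immaterial. State $1$ carries $\sigma_r=1$ and state $r+1$ carries
$\sigma_{r+1}=q$. The identity $\Gamma S\Sigma+S\Sigma\Gamma=\bb\bb^{\T}$ gives both equations \eqref{eq:bal} for $(A,B,C)$.

We use the classical formulas for a Cauchy matrix \cite{sche:1959}. They are
\begin{equation}\label{eq:cauchydet}
\det\left[\frac1{u_i+v_j}\right]=\frac{\prod_{i<j}(u_j-u_i)(v_j-v_i)}{\prod_{i,j}(u_i+v_j)}
\end{equation}
and its consequence
\begin{equation}\label{eq:cauchyinv}
\Gamma^{-1}=4\,SW\,\Gamma\,WS,\qquad W=\diag(w_i),\quad w_i=\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.
\end{equation}

\begin{lemma}\label{lm:example}
The system $(A,B,C)$ is stable, controllable, observable and balanced. It satisfies $1/2\le\|A\|_2=O(r)$ and
$\log\kappa=2L+O(\log L)$.
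\end{lemma}

\begin{proof}
Write $x_i=\sqrt q\,e^{2t_i}$ and $y_i=\sqrt q\,e^{-2t_i}$, where $t_i\ge t_1=\frac14\log(1/q)>0$. Then
$$
A=-\begin{bmatrix}D&-N\\N&D\end{bmatrix},\qquad
D=\left[\frac1{2\cosh(t_i-t_j)}\right],\quad N=\left[\frac1{2\sinh(t_i+t_j)}\right].
$$
The entries are $O(1)$ and the diagonal entries are $-1/2$, which gives the bounds on $\|A\|_2$. In \eqref{eq:cauchyinv} we have
$|w_i|=|w_{r+i}|=e^{\varphi_i-\psi_i}$. Therefore $2w_1^2\le\|A^{-1}\|_2\le4\|A\|_2\max_iw_i^2$, and Lemma~\ref{lm:sums} gives
\begin{equation}\label{eq:Ainv}
\log\|A^{-1}\|_2=2L+O(\log L).
\end{equation}

It remains to control the other frequencies. The matrix $D$ is a symmetrically scaled Cauchy matrix with distinct positive nodes,
so $D\succ0$. With $\Theta=\diag(\tanh t_i)$ and $\bv=[1/\cosh t_i]$, the addition formulas give
\begin{equation}\label{eq:sector}
\Theta N+N\Theta=\tfrac12\bv\bv^{\T}=D-\Theta D\Theta .
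\end{equation}
Let $\|\bx\|_2=1$ and $\by=(D+\iota N-\iota\omega I)\bx$. Then $\bx^{\HH}D\bx=\re(\bx^{\HH}\by)\le\|\by\|_2$, and
$$
\omega\,\bx^{\HH}\Theta\bx=\im(\bx^{\HH}\Theta D\bx)+\re(\bx^{\HH}\Theta N\bx)-\im(\bx^{\HH}\Theta\by).
$$
By \eqref{eq:sector}, $\Theta D\Theta\preceq D$, so the Cauchy--Schwarz inequality bounds the modulus of the first term by
$\bx^{\HH}D\bx$. By \eqref{eq:sector} again, the second term lies between $0$ and $\frac12\bx^{\HH}D\bx$. Hence
$|\omega|\tanh t_1\le\frac52\|\by\|_2$. Complex conjugation gives the same bound for $D-\iota N$. Since $-A$ is unitarily similar to
$\diag(D+\iota N,D-\iota N)$, it follows that
$$
\sigma_{\min}(A)\le\sigma_{\min}(A-\iota\omega I)+|\omega|\le\Big(1+\frac5{2\tanh t_1}\Big)\,\sigma_{\min}(A-\iota\omega I)
\quad\mbox{for all $\omega\in\bbR$}.
$$
So $d(A)$ is comparable to $\sigma_{\min}(A)>0$. The Lyapunov equations confine the spectrum of $A$ to the closed left half-plane, and
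therefore $A$ is stable. Both Gramians equal $\Sigma\succ0$. The estimate of $\kappa$ follows from \eqref{eq:Ainv}.
\end{proof}

\subsection{The reduced systems}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We take the system above, for which $\what A=A$ and $\sigma_1/\sigma_n=q/y_r^2\le L^2$. By Lemma~\ref{lm:example}, powers of $L$ are
absorbed in $\approx$. Thus $\kappa\approx e^{2L}$, $n\approx1$ and $d(A)\approx\kappa^{-1}$.

Formula \eqref{eq:cauchyinv}, applied to the nodes $x_1,\ldots,x_r$ alone, gives
\begin{equation}\label{eq:Dinv}
(D^{-1})_{11}=2e^{2\varphi_1}\approx\kappa^{1+\mu}.
\end{equation}
Since $A_{11}=-D$ is symmetric, $\alpha(A_{11})=d(A_{11})=\lambda_{\min}(D)\lessapprox\kappa^{-1-\mu}$. Theorem~\ref{thm:margin} gives the
reverse inequality, and Lemma~\ref{lm:poles} gives $\alpha(A)\approx d(A)$. This proves (a).

Let $\Pi$ be the pivot transform of $A$, with entries $\pi_{ij}$. By Cramer's rule, $\pi_{1,r+1}=(D^{-1}N)_{11}$ is a quotient of two Cauchy
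determinants. So is the Schur complement entry $\pi_{r+1,r+1}$. From \eqref{eq:cauchydet} we get
\begin{align}
\beta:=\pi_{1,r+1}&=\sqrt q\,\prod_{k=2}^r\frac{x_k+q}{x_k-1}\,\prod_{k=1}^r\frac{x_k+1}{x_k-q}
=\frac{2\sqrt q}{1+q}\,e^{\varphi_1+\psi_1}\approx\kappa^{\mu+1/2},\label{eq:beta}\\
|\pi_{r+1,r+1}|&=\frac12\prod_{k=1}^r\Big(\frac{x_k+q}{x_k-q}\Big)^2=\frac12\,e^{2\psi_1}.\label{eq:schur}
\end{align}
Put $\epsilon_0=4L/\beta$. For $\delta>0$ let $J=I+\delta\be_{r+1}\be_1^{\T}$ and $\vartheta=1+\delta/\sqrt q$, and define
$$
\wtd P=\vartheta^{-2}J\Sigma J^{\T},\qquad\wtd Q=\vartheta^{-2}J^{-\T}\Sigma J^{-1}.
$$
The matrices $\Sigma^{-1/2}J\Sigma^{1/2}$ and $\Sigma^{-1/2}J^{-\T}\Sigma^{1/2}$ and their inverses have norm at most $\vartheta$. Hence both
$\wtd P$ and $\wtd Q$ lie between $\vartheta^{-4}\Sigma$ and $\Sigma$, and
$$
\epsilon\le(1-\vartheta^{-4})\,qL\le4L\delta .
$$
Since $\wtd P\wtd Q=\vartheta^{-4}J\Sigma^2J^{-1}$, we have $\wtd\sigma_r>\wtd\sigma_{r+1}$, and the dominant subspaces are given by
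$X=\delta\be_1\be_1^{\T}$ and $Y=0$. So $\wtd A_{11}$ is similar to $-D+\delta N\be_1\be_1^{\T}$, and
$$
\det(-\wtd A_{11})=(1-\delta\beta)\det D .
$$
For $\delta=2/\beta$ the characteristic polynomial of $\wtd A_{11}$ is negative at $0$, so it has a positive root. This proves (b).

For (c) take $\delta=\epsilon'/(4L)$, so that $\delta\beta=\epsilon'/\epsilon_0<1$. The identity \eqref{eq:diff} is algebraic. It holds with any
positive scaling factor in place of $c_\omega$, as long as $I-\Delta\Pi$ is nonsingular. We use it with $\omega=0$, scaling factor $1$, and
$\Delta=\delta\be_{r+1}\be_1^{\T}$. The diagonal entries of the equations in Lemma~\ref{lm:inherit}, together with \eqref{eq:Dinv} and
\eqref{eq:schur}, give $|\be_1^{\T}B_\pi|=2e^{\varphi_1}$ and $|\be_{r+1}^{\T}C_\pi|=\sqrt q\,e^{\psi_1}$. Therefore
$$
|\wtd H_{\BT}(0)-H_{\BT}(0)|=\frac{2\sqrt q\,e^{\varphi_1+\psi_1}\,\delta}{1-\delta\beta}
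=\frac{(1+q)\,\delta\beta}{1-\delta\beta}\ge\frac{\epsilon'}{\epsilon_0},
$$
which completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
For a fixed ratio $q=\sigma_{r+1}/\sigma_r<1$, we have found the worst-case loss of stability margin under balanced truncation,
$\kappa^{\mu(q)}$, and the worst-case sensitivity to errors in the balanced Gramians, $\kappa^{\mu(q)+1/2}$, both up to powers of $\log\kappa$.
We have not tried to optimize those powers or the numerical constants. The perturbed Gramians of Theorem~\ref{thm:sharp} have full rank
and are not claimed to come from a particular Lyapunov solver. A solver whose errors have additional structure may need less accuracy.

Theorem~\ref{thm:pivot} places no restriction on $B$ and $C$. So Theorem~\ref{thm:margin} holds, with $\kappa$ and $q$ taken in the
corresponding coordinates, whenever a stable $A$ is balanced with positive definite solutions of the inequalities
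$AP+PA^{\T}\preceq0$ and $A^{\T}Q+QA\preceq0$.

The growth of the exponent is special to continuous time. A balanced discrete-time system has $\|\what A\|_2\le1$ \cite{pesi:1982}.
For $|z|=1$ and a unit vector $\bx$ with $\bx_2=0$, this gives
$$
\|(zI-\what A)\bx\|_2^2\le2\re\big(\bar z\,\bx_1^{\HH}(zI-\what A_{11})\bx_1\big)\le2\|(zI-\what A_{11})\bx_1\|_2 .
$$
A margin $d$ with respect to the unit circle therefore remains at least $d^2/2$ after truncation, with or without a gap.
Theorem~\ref{thm:sharp} shows that in continuous time no fixed power serves for all $q$.

\clearpage
\noindent{\Large\bf Appendix}
\appendix
\section{Some results on Green potentials}\label{sec:potential}
We use the extended maximum principle \cite{rans:1995} in the following form. If a subharmonic function on a subdomain of $\bbC_+$ is
bounded above and has upper limit at most $0$ at all but finitely many boundary points, then it is at most $0$. For
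$\zeta\in\overline{\bbC}_+\setminus\{0\}$ and $y>0$ let
\begin{equation}\label{eq:nu}
G(\zeta,y)=\log\left|\frac{\zeta+y}{\zeta-y}\right|,\qquad
d\nu(y)=\frac2{\pi^2}\,\frac{y^2+q}{y\sqrt{(q^2-y^2)(1-y^2)}}\,dy\quad\mbox{on $(0,q)$},
\end{equation}
and
\begin{equation}\label{eq:V}
V_2(\zeta)=\int G(\zeta,y)\,d\nu(y),\qquad V_1(\zeta)=V_2(q/\zeta),\qquad U=V_1-V_2 .
\end{equation}
The map $\zeta\mapsto q/\zeta$ exchanges $\bbE_1=[1,\infty)$ and $\bbE_2=(0,q]$, and it changes the sign of $U$.

\begin{lemma}\label{lm:potential}
Let $0<\eta\le1/2$.
\begin{enumerate}[{\rm (a)}]
\item $V_i$ is nonnegative, bounded and continuous on $\overline{\bbC}_+\setminus\{0\}$, harmonic in $\bbC_+\setminus\bbE_i$, and zero on the
      imaginary axis.
\item $U=1$ on $\bbE_1$, $U=-1$ on $\bbE_2$, and $U(\zeta)\ge0$ for $|\zeta|\ge\sqrt q$.
\item If $\zeta\in\bbC_+$ and $|U(\zeta)|\le1-\eta$, then \eqref{eq:away} holds with $\gamma_0=16/(g\eta^2)$.
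\item $V_2(1)=\mu(q)$, and $V_2(\zeta)\le\mu(q)/(1-\eta)$ for $|\zeta|=1-\eta g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $0\le G(\zeta,y)\le G(|\zeta|,y)$. In the variable $s=\log y$, the right side is a translate of $\log\coth(|s|/2)$, which lies in
$L^1(\bbR)\cap L^3(\bbR)$. By continuity of translation and dominated convergence, $\zeta\mapsto G(\zeta,\cdot)$ is a bounded continuous map into this
space. The density of $\nu$ in the variable $s$ lies in $L^\infty+L^{3/2}$. So $V_2$ is bounded and continuous, by H\"older's inequality.
The other claims are immediate.

(b) Let $c_0=(1+q^2)/2$ and $c_1=(1-q^2)/2$. The relation
$$
\zeta^2=c_0+c_1\cos(\theta+\iota t),\qquad0<\theta<\pi,\quad t\in\bbR,
$$
maps $\bbC_+\setminus(\bbE_1\cup\bbE_2)$ conformally onto a strip. The function $h(\zeta)=1-\theta/\pi$ is harmonic in this domain. It extends
continuously with the value $1$ on $\bbE_1$ and the value $0$ on $\bbE_2$ and on the imaginary axis. Put $h_*(\zeta)=h(q/\zeta)$ and $U_0=h-h_*$.
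Differentiation gives
$$
|\nabla h|=\frac{2|\zeta|}{\pi\sqrt{|\zeta^2-q^2|\,|\zeta^2-1|}},\qquad
|\nabla h_*|=\frac{2q}{\pi|\zeta|\sqrt{|\zeta^2-q^2|\,|\zeta^2-1|}} .
$$
On $(0,q)$ both $h$ and $-h_*$ take their minimum. So the normal derivative of $U_0$ into either side of this interval is
$|\nabla h|+|\nabla h_*|=\pi\,d\nu/dy$. Near $(0,q)$ the distributional Laplacian of $U_0$ is therefore $2\pi\nu$, which is also that of $U$.
By the symmetry $\zeta\mapsto q/\zeta$, the two Laplacians agree near $(1,\infty)$ too. Thus $U-U_0$ is bounded and harmonic in
$\bbC_+\setminus\{q,1\}$ and vanishes on the imaginary axis. Hence $U=U_0$, which gives the values on $\bbE_1$ and $\bbE_2$.

On $|\zeta|=\sqrt q$ we have $q/\zeta=\bar\zeta$, and so $U=0$. In the part of $\bbC_+$ outside this circle, $U$ is bounded and superharmonic with
zero boundary values. So $U\ge0$ there.

(c) By (b), $\zeta\notin\bbE_1\cup\bbE_2$. The maximum principle gives $h+h_*\le1$, so $1-\eta\ge U\ge2h-1=1-2\theta/\pi$. Hence
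$\sin(\theta/2)\ge\theta/\pi\ge\eta/2$. Let $\sigma\in\bbE_1$ and write $\sigma^2=c_0+c_1\cosh s$. From $|\sinh(x+\iota y)|\ge|\sin y|\cosh x$ we get
$$
|\zeta^2-\sigma^2|=2c_1\Big|\sinh\frac{t+s-\iota\theta}2\,\sinh\frac{t-s-\iota\theta}2\Big|
\ge c_1\sin^2\frac\theta2\,(\cosh t+\cosh s).
$$
Since $c_0+c_1=1$, we also have $|\zeta|^2+\sigma^2\le\cosh t+\cosh s$. As $c_1\ge g/2$,
$$
\frac{|\zeta|+\sigma}{|\zeta-\sigma|}\le\frac{2(|\zeta|^2+\sigma^2)}{|\zeta^2-\sigma^2|}\le\frac2{c_1\sin^2(\theta/2)}\le\frac{16}{g\eta^2}.
$$
For $\sigma\in\bbE_2$, replace $(\zeta,\sigma)$ by $(q/\zeta,q/\sigma)$. This changes neither $|U|$ nor the quotient on the left.

(d) Let $p_j=\binom{2j}j4^{-j}$, so that $2jp_j=(2j-1)p_{j-1}$ and $K(q)=\frac\pi2\sum_jp_j^2q^{2j}$. The function
$f(y)=\artanh(y)/\sqrt{1-y^2}=\sum_ja_jy^{2j+1}$ satisfies $(1-y^2)f'-yf=(1-y^2)^{-1/2}$. Thus $(2j+1)a_j-2ja_{j-1}=p_j$.
Multiplying by $p_j$ and summing gives $(2j+1)p_ja_j=\sum_{i\le j}p_i^2$. Now $G(1,y)=2\artanh y$ and
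$\int_0^qy^{2j}(q^2-y^2)^{-1/2}dy=\frac\pi2p_jq^{2j}$, so
$$
V_2(1)=\frac2\pi\sum_{j\ge0}a_j\big(p_jq^{2j+1}+p_{j+1}q^{2j+2}\big).
$$
This series vanishes at $q=0$, and its derivative with respect to $q$ is
$$
\frac2\pi(1+q)\sum_{j\ge0}(2j+1)p_ja_jq^{2j}=\frac2\pi\,\frac{1+q}{1-q^2}\sum_{i\ge0}p_i^2q^{2i}=\frac4{\pi^2}\,\frac{K(q)}{1-q}.
$$
Hence $V_2(1)=\mu(q)$. Finally, for $|\zeta|=\rho=1-\eta g$ and $y\le q$, the concavity of the logarithm gives
$$
G(\zeta,y)\le\log\Big(1+\frac{2y}{\rho-y}\Big)\le\frac{1-y}{\rho-y}\,G(1,y)\le\frac{G(1,y)}{1-\eta},
$$
and integration against $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:max}]
Let $L'=L/(1-\eta)$ and $v_i=u_i-L'V_i$. Then $v_i$ is subharmonic in $\bbC_+\setminus\bbE_i$, and $v_1-v_2=u_1-u_2-L'U$. By
Lemma~\ref{lm:potential}(c) and the hypothesis, $v_1\le v_2$ where $U=1-\eta$, and $v_1\ge v_2$ where $U=-1+\eta$. So the function
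$$
v=\begin{cases}
v_1&\mbox{where $U\le-1+\eta$},\\
\max\{v_1,v_2\}&\mbox{where $|U|<1-\eta$},\\
v_2&\mbox{where $U\ge1-\eta$}
\end{cases}
$$
is defined and continuous on $\overline{\bbC}_+\setminus\{0\}$. It is subharmonic off the level sets $U=\pm(1-\eta)$. Near a point with $U=1-\eta$
we have $v\ge v_2$, with equality at the point, so the sub-mean inequality holds there as well. The same is true with $v_1$ on the other level set.
Thus $v$ is subharmonic in all of $\bbC_+$. It is bounded above and vanishes on the imaginary axis, and hence $v\le0$.

Since $\rho\ge(1+q)/2\ge\sqrt q$, we have $U\ge0$ on $|\zeta|=\rho$. There $v_2\le v\le0$, and so $u_2\le L'V_2\le\mu L/(1-\eta)^2$ by
Lemma~\ref{lm:potential}(d). On $|\zeta|=q/\rho$ we have $U\le0$ and $V_1\le\mu/(1-\eta)$, and the bound for $u_1$ follows in the same way.
\end{proof}

\section{Perturbation of the dominant subspaces}
The next lemma follows the fixed point approach to singular subspaces in \cite{stsu:1990}. The weight $\Sigma_1$ keeps $\sigma_1$ out of
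Theorem~\ref{thm:approx}.

\begin{lemma}\label{lm:subspace}
Let $\wtd P=\Sigma+E\succeq0$ and $\wtd Q=\Sigma+F\succeq0$ be real, with
$\|E\|_2,\|F\|_2\le\epsilon\le(\sigma_r-\sigma_{r+1})/4$ and $\sigma_r>\sigma_{r+1}$. Then $\wtd\sigma_r>\wtd\sigma_{r+1}$, and the dominant subspaces of
$\wtd P\wtd Q$ and $\wtd Q\wtd P$ are spanned by $\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$, where $\|X\Sigma_1\|_2,\|Y\Sigma_1\|_2\le2\epsilon/g$.
\end{lemma}

\begin{proof}
Let $\xi=2\epsilon/g\le\sigma_r/2$. On the compact convex set of real pairs $(X,Y)$ with $\|X\Sigma_1\|_2,\|Y\Sigma_1\|_2\le\xi$ we have
$\|X\|_2,\|Y\|_2\le\xi/\sigma_r\le1/2$. Define $(X',Y')$ by
$$
X'\Sigma_1=\Sigma_2Y+[-X,I]\,E\begin{bmatrix}I\\Y\end{bmatrix},\qquad
Y'\Sigma_1=\Sigma_2X+[-Y,I]\,F\begin{bmatrix}I\\X\end{bmatrix}.
$$
Both right sides have norm at most $q\xi+\frac54\epsilon\le\xi$. By Brouwer's theorem the map $(X,Y)\mapsto(X',Y')$ has a fixed point. At this point
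$[-X,I]\wtd P\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]=0$ and $[-Y,I]\wtd Q\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]=0$. The first
equation gives
$$
\wtd P\begin{bmatrix}I\\Y\end{bmatrix}=\begin{bmatrix}I\\X\end{bmatrix}M_1,\qquad[-X,I]\wtd P=N_1[-Y,I],
$$
where $M_1=\Sigma_1+[I,0]E\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$ and
$N_1=\Sigma_2+[-X,I]E\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$. The second gives the same relations for $\wtd Q$, with $X$ and $Y$ exchanged
and with matrices $M_2$ and $N_2$. Thus $\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$ spans an invariant subspace of $\wtd P\wtd Q$ with the
eigenvalues of $M_1M_2$, and the remaining eigenvalues are those of $N_1N_2$. Because
$$
\sigma_{\min}(M_i)\ge\sigma_r-\tfrac{\sqrt5}2\,\epsilon>\sigma_{r+1}+\tfrac{\sqrt5}2\,\epsilon\ge\|N_i\|_2\quad\mbox{for $i=1,2$},
$$
the former are strictly larger than the latter. The argument for $\wtd Q\wtd P$ is the same.
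\end{proof}

\begin{thebibliography}{99}
\bibitem{anto:2005} A.~C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems}, SIAM, Philadelphia, 2005.

\bibitem{beto:2019} B.~Beckermann and A.~Townsend, Bounds on the singular values of matrices with displacement structure,
\emph{SIAM Rev.}, 61 (2019), pp.~319--344.

\bibitem{enns:1984} D.~F. Enns, Model reduction with balanced realizations: an error bound and a frequency weighted generalization,
in \emph{Proc.\ 23rd IEEE Conference on Decision and Control}, 1984, pp.~127--132.

\bibitem{glov:1984} K.~Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,
\emph{Internat.\ J. Control}, 39 (1984), pp.~1115--1193.

\bibitem{guli:2005} S.~Gugercin and J.-R. Li, Smith-type methods for balanced truncation of large sparse systems,
in \emph{Dimension Reduction of Large-Scale Systems}, Springer, Berlin, 2005, pp.~49--82.

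\bibitem{moor:1981} B.~C. Moore, Principal component analysis in linear systems: controllability, observability, and model reduction,
\emph{IEEE Trans.\ Automat.\ Control}, 26 (1981), pp.~17--32.

\bibitem{ober:1987} R.~J. Ober, Balanced realizations: canonical form, parametrization, model reduction,
\emph{Internat.\ J. Control}, 46 (1987), pp.~643--670.

\bibitem{pesi:1982} L.~Pernebo and L.~M. Silverman, Model reduction via balanced state space representations,
\emph{IEEE Trans.\ Automat.\ Control}, 27 (1982), pp.~382--387.

\bibitem{rans:1995} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{reis:2026} T.~Reis, Operator-ADI balanced truncation of delay differential systems, arXiv:2609.31044, 2026.

\bibitem{rdeg:2020} S.~Reiter, T.~Damm, M.~Embree, and S.~Gugercin, On the balanced truncation error bound and sign parameters from
arrowhead realizations, arXiv:2011.07170, 2020.

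\bibitem{sakh:1986} L.~A. Sakhnovich, Factorization problems and operator identities,
\emph{Russian Math.\ Surveys}, 41 (1986), no.~1, pp.~1--64.

\bibitem{sche:1959} S.~Schechter, On the inversion of certain matrices, \emph{Math.\ Tables Aids Comput.}, 13 (1959), pp.~73--77.

\bibitem{stsu:1990} G.~W. Stewart and J.-G. Sun, \emph{Matrix Perturbation Theory}, Academic Press, Boston, 1990.

\bibitem{tsat:2000} M.~J. Tsatsomeros, Principal pivot transforms: properties and applications,
\emph{Linear Algebra Appl.}, 307 (2000), pp.~151--165.

\bibitem{zhli:2024} L.-H. Zhang and R.-C. Li, Quality of approximate balanced truncation, arXiv:2406.05665, 2024.
\end{thebibliography}

\end{document}
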